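# Banach-Mazur Parity Games and Randomised Strategies: Where Transfer and Determinacy Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

Oualhadj, Tible and Varacca proved that the random player of a finite stochastic parity game can be replaced by two players of a Banach-Mazur game. The new game is determined, and Eve wins it exactly when she wins the stochastic game almost-surely. Their strategies are pure. We ask how far these results extend to randomised strategies. We let Banach and Mazur build a policy for Nature from which the last $\ell$ actions are hidden. This *lag* $\ell$ has no effect under pure strategies. Under randomised strategies, we show that the correspondence with stochastic games holds for all finite parity games only when $\ell=0$, and that determinacy holds exactly when $\ell\le 1$. A co-Büchi game with six states is undetermined for every $\ell\ge2$. When Nature sees nothing ($\ell=\infty$), it is undecidable whether Eve wins a co-Büchi game. For Büchi objectives, both results of the original paper hold at every lag.

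## 1 Introduction

A controller and its environment are commonly modelled as two players, *Eve* and *Adam*, who move a token on a finite graph. Disturbances that belong to neither are assigned to a third party, *Nature*. There are two classical ways of saying that Nature is not malicious. In the first, Nature tosses coins and Eve has to win with probability 1. In the second, Eve has to win for a co-meager set of behaviours of Nature. Equivalently, two further players, *Banach* and *Mazur*, take turns in moving for Nature, and Banach must be able to make Eve win.

The two views agree on finite Markov chains for $\omega$-regular objectives [Sta97, VV12], and for countable intersections of these [BHM15]. Asarin et al. [ACV10] extended the agreement for $\omega$-regular objectives to Markov decision processes. Oualhadj et al. [OTV18] then treated two-player parity games. They proved that the resulting *two-player BM games* are positionally determined, and they derived a *transfer theorem*: Eve wins the BM game if and only if she wins the stochastic game almost-surely.

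Some limits of the agreement are known. It fails on pushdown graphs [VV12] and for regular properties of whole trees [MSM18]. A related notion of fairness is incomplete on continuous state spaces [NASS26]. Carayol and Serre [CS20] showed that, with infinite graphs or an imperfectly informed Eve, the topological problem can be decidable where the probabilistic one is not. Each of these results changes the arena, the objective, or what Eve sees.

Here the arena is finite, the objective is a parity condition, and Eve and Adam see every state and action. We allow them to randomise, which changes nothing in a stochastic game. In a BM game it raises a new question. Banach and Mazur know the strategies of Eve and Adam, so under pure strategies they can compute every action without observing it. Under randomised strategies one has to say when they observe it. We measure this by a *lag* $\ell$, the number of most recent actions hidden from Nature. At lag 0 Nature reacts to the current action. At lag 1 it moves simultaneously with that action. At lag $\infty$ it is an input stream fixed in advance, like an oblivious scheduler.

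Our results for finite parity games are the following (cf. Theorem 10).

| Lag | Transfer theorem | Determinacy | Does Eve win? |
|---|---|---|---|
| $0$ | holds | holds | decidable |
| $1$ | **fails** | holds | decidable |
| $2\le\ell<\infty$ | **fails** | **fails** | left open |
| $\infty$ | **fails** | **fails** | **undecidable** |

The central example is a six-state game which is determined under pure strategies and undetermined under randomised ones (cf. Theorem 11). Every negative entry already occurs for co-Büchi objectives, and none occurs for Büchi objectives.

The closest undecidability results that we know concern a blind controller of a probabilistic automaton [BBG08, GO10], and monadic second-order logic with a measure quantifier [MSM18]. We reduce from [GO10]. The difficulty is that our arenas have no probabilistic transitions, and that neither Eve nor Adam chooses the input word.

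Several ideas in the proofs are borrowed. Taking a risk at a random moment goes back to the Big Match [BF68]. It also underlies Drucker's prediction strategies [Dru12] and the "fireworks" argument of computability theory [RS14]. Playing actions with probabilities of different orders of magnitude comes from concurrent games [AHK07], and from absorbing games with signals [Cou01]. Our simulation of a coin by a sum of two digits is a jointly controlled lottery [AM95].

## 2 Preliminaries

### 2.1 Stochastic games

**Games and plays.** An *arena* is a tuple $\mathcal G=(S,(S_{\mathsf E},S_{\mathsf A}),A,\Sigma,\delta)$. The finite set $S$ of states is split between Eve and Adam. Each state $s$ has a nonempty set $A(s)$ of actions, taken from a finite set $A$. Nature has a finite nonempty alphabet $\Sigma$ of *letters*.

At step $n\ge0$ the owner of $s_n$ picks $a_n\in A(s_n)$, Nature supplies a letter $x_n$, and the next state is $s_{n+1}=\delta(s_n,a_n,x_n)$. This produces a *play* $s_0a_0s_1a_1\cdots$. Its prefix $s_0a_0\cdots s_n$ is a *history* of length $n$. Letters are not part of histories, so the players see them only through the states. We write
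$$\mathsf{BM}(s,a)=\{\delta(s,a,x)\mid x\in\Sigma\}.$$
Up to duplicating actions, these are the arenas of [OTV18], with the choices of Nature named by letters.

**Strategies and measures.** A *strategy* maps each history that ends in a state $s$ of the player to a distribution on $A(s)$. It is *pure* if these distributions are Dirac, and *positional* if they depend only on $s$. We use $\sigma$ for Eve and $\tau$ for Adam. A history is *consistent* with $(\sigma,\tau)$ if each of its actions has positive probability under the relevant strategy.

In the *stochastic game* on $\mathcal G$, the letters are independent and uniformly distributed. The law of the play from $s$ is then written $\mathbb P_s^{\sigma,\tau}$.

### 2.2 Banach-Mazur games

Let $X$ be the space of branches of a finitely branching tree without leaves, and let $W\subseteq X$. Mazur and Banach alternately extend a finite path, starting with Mazur. Banach wins if the limit is in $W$.

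**Theorem 1** ([Kec95, Section 8.H]). *Let $W$ be Borel. If $W$ is co-meager, Banach has a winning strategy. Otherwise Mazur has one.*

**Lemma 2.** *Let $\pi:X\to Y$ be a continuous open surjection between two such spaces. A Borel set $W\subseteq Y$ is co-meager if and only if $\pi^{-1}(W)$ is.*

*Proof.* Preimages of dense open sets are dense and open, so preimages of meager sets are meager. If $W$ is not co-meager, then by the Baire property it is meager in a nonempty open set $U$. Then $\pi^{-1}(W)$ is meager in the nonempty open set $\pi^{-1}(U)$. ∎

### 2.3 Parity games

A *parity game* is an arena with an initial state $s_0$ and a priority function $S\to\mathbb N$. Eve's objective $\mathsf{Par}$ is the set of plays in which the largest priority seen infinitely often is even. The game is *Büchi* if its priorities lie in $\{1,2\}$, and *co-Büchi* if they lie in $\{0,1\}$.

**Theorem 3** ([CJH04, Zie04]). *In a finite stochastic parity game with rational probabilities, there are computable rational values $\mathrm{val}(s)$ and pure positional strategies $\sigma^*,\tau^*$ such that, for all $s,\sigma,\tau$,*
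$$\mathbb P_s^{\sigma^*,\tau}(\mathsf{Par})\ \ge\ \mathrm{val}(s)\ \ge\ \mathbb P_s^{\sigma,\tau^*}(\mathsf{Par}).$$

Thus Eve wins almost-surely from $s$ exactly when $\mathrm{val}(s)=1$.

We use end components in the usual way [BK08]. Let $\pi$ be a pure positional strategy of one player. A *$\pi$-component* is a nonempty set of state-action pairs such that:

- it agrees with $\pi$ at the states of that player;
- all successors of its pairs are among its states;
- the graph formed by its pairs is strongly connected.

It is *even* or *odd* according to its largest priority. From any of its states, the other player can almost-surely visit exactly its states infinitely often, by choosing uniformly among its actions.

**Lemma 4.**

1. *If $\mathrm{val}(s)=1$, then every state reachable from $s$ under $\sigma^*$ has value 1, and every $\sigma^*$-component so reachable is even.*
2. *If some state has value less than 1, then from some state no even $\tau^*$-component is reachable under $\tau^*$.*

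*Proof.* If (1) failed, Adam could reach the offending state or component with positive probability, and then follow $\tau^*$ or stay in the component. If (2) failed, Eve could play uniformly at random against $\tau^*$ until she reaches an even component, and then stay in it. She would win almost-surely from every state. ∎

## 3 Two-player BM games with a lag

### 3.1 Views and policies

Fix a lag $\ell\in\mathbb N\cup\{\infty\}$.

**Definition 5.** The *view* at step $n$ consists of the number $n$ and the longest prefix of $s_0a_0\cdots s_na_n$ that contains none of its last $\ell$ actions. A *policy* is a map $f$ from views to $\Sigma$.

At lag 0 the view ends with $a_n$. At lag 1 it is the history $s_0a_0\cdots s_n$. At lag 2 it ends with $s_{n-1}$, for $n\ge1$. At lag $\infty$ it carries only the step number, so a policy is a word in $\Sigma^\omega$.

A *stem* of depth $n$ assigns letters to the finitely many views of the steps before $n$. We write $[p]$ for the set of policies that extend the stem $p$. Policies are the branches of the tree of stems, and Banach and Mazur play on this tree. A property holds for *generic* $f$ if it holds on a co-meager set of policies.

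Let $\mathbb P^{\sigma,\tau,f}$ be the law of the play when the letters are given by $f$. We write $\mathbb P^f$ when the strategies are clear. The probability of a history of length $n$ depends only on the stem of depth $n$ of $f$. So $f\mapsto\mathbb P^f(D)$ is continuous for clopen $D$. By the monotone class theorem, it is Borel for Borel $D$.

**Lemma 6.** *If $D$ is a $G_\delta$ set of plays, then $\{f\mid\mathbb P^f(D)=1\}$ is $G_\delta$. In particular, it is co-meager as soon as it is dense.*

*Proof.* Write $D=\bigcap_iO_i$ with $O_i$ open. Each map $f\mapsto\mathbb P^f(O_i)$ is a supremum of continuous functions. So the sets $\{f\mid\mathbb P^f(O_i)>1-1/j\}$ are open, and our set is their intersection. ∎

### 3.2 Winning and determinacy

**Definition 7.** Let $\mathsf{Win}(\sigma,\tau)=\{f\mid \mathbb P^{\sigma,\tau,f}(\mathsf{Par})=1\}$.

- *Eve wins at lag $\ell$* if there is a $\sigma$ such that, for all $\tau$, the set $\mathsf{Win}(\sigma,\tau)$ is co-meager (Banach wins).
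- *Adam wins at lag $\ell$* if there is a $\tau$ such that, for all $\sigma$, the set $\mathsf{Win}(\sigma,\tau)$ is not co-meager (Mazur wins).

The game is *determined* at lag $\ell$ if one of them wins. It *satisfies transfer* at lag $\ell$ if Eve wins at lag $\ell$ exactly when $\mathrm{val}(s_0)=1$.

In [OTV18], Banach and Mazur play on the *residual tree*, formed by the histories consistent with two pure strategies. Restricted to pure strategies, Definition 7 gives back their notion at every lag.

**Proposition 8.** *Let $\sigma,\tau$ be pure and let $\ell$ be any lag. Then $\mathsf{Win}(\sigma,\tau)$ is co-meager if and only if $\mathsf{Par}$ is co-meager in the residual tree.*

*Proof.* Each policy produces a single play, which depends continuously on the policy. Distinct steps have distinct views, so the letters along a play can be chosen freely. Hence the map is onto the branches of the residual tree. For the same reason, if $p$ has depth $n$, it sends $[p]$ onto the set of all branches through one history of length $n$. Lemma 2 applies. ∎

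### 3.3 It is all in the timing

The following example shows what a player gains by randomising.

**Example 9.** Eve owns four states $p_0,p_1,w,l$, with priorities $1,1,2,3$, and $\Sigma=\{0,1\}$. In every state she may *pass* or *bet*. A pass on letter $y$ leads to $p_y$. A bet leads to $w$ on letter 0 and to $l$ on letter 1.

In the stochastic game she loses almost-surely. She needs infinitely many bets, and each leads to $l$ with probability $1/2$.

Yet she wins at every lag $\ell\ge1$. Cut time into consecutive windows, where window $k$ has $2^k$ steps. In window $k$ she bets with probability $2^{-k}$ at each step, as long as all earlier letters of the window were 0. Otherwise she passes.

She can enter $l$ only on the first letter 1 of a window, and this letter is chosen without seeing her current action. So under every policy she enters $l$ during window $k$ with probability at most $2^{-k}$. By the Borel-Cantelli lemma, $l$ is almost-surely visited finitely often.

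A generic policy answers 0 at all views of window $k$, for infinitely many $k$. In each such window, whatever happened before, she visits $w$ with probability $1-(1-2^{-k})^{2^k}\ge 1/2$. So $w$ is almost-surely visited infinitely often.

A randomising player can therefore predict a generic Nature infinitely often, with a finite expected number of errors. In our undetermined game, Adam can do the same, but he profits only if Eve does not know his predictions.

## 4 Main Theorem

### 4.1 The limits of the transfer theorem

**Theorem 10.** *For finite parity games with randomised strategies, in the sense of Definition 7:*

1. *All games satisfy transfer at lag $\ell$ if and only if $\ell=0$. At every lag $\ell\ge1$, each of the two implications fails in some game.*
2. *All games are determined at lag $\ell$ if and only if $\ell\le1$.*
3. *Whether Eve wins is decidable at lags 0 and 1. At lag $\infty$, even for co-Büchi games, it is undecidable whether Eve wins, whether the game is determined, and whether it satisfies transfer.*
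4. *Büchi games are determined and satisfy transfer at every lag.*

The proof rests on two constructions and two positive results.

**Theorem 11.** *There is a co-Büchi game $\mathcal U$, with six states and two letters, such that:*

1. *Eve wins the stochastic game almost-surely.*
2. *At every lag $\ell\ge1$, for all $\sigma$ and $\varepsilon\in(0,1)$, there is a $\tau$ with $\mathbb P^{\sigma,\tau,f}(\mathsf{Par})\le\varepsilon$ for generic $f$.*
3. *At every lag $\ell\ge2$, for all $\tau$, there is a $\sigma$ with $\mathbb P^{\sigma,\tau,f}(\mathsf{Par})=1$ for every $f$.*

The *value* of a probabilistic finite automaton $\mathcal A$ is the supremum of the acceptance probabilities of finite words. For automata with rational probabilities, it is undecidable whether the value is 1 [GO10].

**Theorem 12.** *From such an automaton $\mathcal A$ one can compute a co-Büchi game $\mathcal H_{\mathcal A}$ whose stochastic game Eve wins almost-surely, and in which, at lag $\infty$:*

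- *Adam does not win;*
- *Eve wins if and only if the value of $\mathcal A$ is less than 1.*

**Theorem 13.** *Suppose that $\ell=0$, or that the game is Büchi and $\ell$ is arbitrary. If $\mathrm{val}(s_0)=1$, then Eve wins at lag $\ell$ with $\sigma^*$. Otherwise Adam wins at lag $\ell$ with $\tau^*$.*

**Theorem 14.** *At lag 1 every finite parity game is determined, and its winner is computable.*

*Proof of Theorem 10.* Theorem 13, together with Theorem 3, gives item 4 and all claims about lag 0. Theorem 14 gives the positive claims about lag 1.

For $\ell\ge1$, Theorem 11(1,2) refutes one implication of transfer, and Example 9 refutes the other. For $\ell\ge2$, Theorem 11(2,3) shows that nobody wins $\mathcal U$.

Finally, for $\mathcal H_{\mathcal A}$ at lag $\infty$, each of the three properties in item 3 holds exactly when the value of $\mathcal A$ is less than 1. ∎

### 4.2 An undetermined game

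The game $\mathcal U$ has alphabet $\{0,1\}$ and starts in $d_0$.

| State | Owner | Action | Next state on letter $y$ |
|---|---|---|---|
| $d_0,\ d_1,\ w$ | Eve | announce $e\in\{0,1\}$ | $g_e$ |
| $g_e$ ($e=0,1$) | Adam | pass | $d_y$ |
| $g_e$ ($e=0,1$) | Adam | bet | $w$ if $y\ne e$, and $\bot$ if $y=e$ |
| $\bot$ | Eve | stay | $\bot$ |

*Figure 1: The game $\mathcal U$. The state $w$ has priority 1. All other states have priority 0.*

Eve announces a bit, and Adam may bet that Nature will contradict her. He needs infinitely many successful bets, and one failed bet is fatal.

*Round* $t$ consists of steps $2t$ and $2t+1$. We write $e_t$ for Eve's announcement and $y_t$ for the letter of step $2t+1$. The letter of step $2t$ has no effect.

*Proof of Theorem 11.* **(1)** With random letters, every bet leads to $\bot$ with probability $1/2$. So $w$ is almost-surely visited finitely often.

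**(2)** Fix $\sigma$ and $\varepsilon$. For $k\ge1$ put $\eta_k=\varepsilon2^{-k}$. Cut the rounds into consecutive windows $I_1,I_2,\dots$ with $|I_k|=\lceil1/\eta_k\rceil$.

Each sequence of predictions $z\in\{0,1\}^\omega$ defines a strategy $\tau_z$. In round $t\in I_k$, Adam bets with probability $\eta_k$ if
$$e_t\neq z_t\qquad\text{and}\qquad y_i=z_i\ \text{ for all } i\in I_k \text{ with } i<t .$$
Otherwise he passes. This is a valid strategy, since the earlier letters $y_i$ can be read off the history.

*Adam's risk is small for all $z$ and $f$.* Call round $t\in I_k$ *critical* if the play is not yet in $\bot$ and $t$ is the first round of $I_k$ with $y_t\ne z_t$. A failed bet has $y_t=e_t\ne z_t$, so it takes place in a critical round.

Since $\ell\ge1$, whether a round is critical is determined by $f$ and by the history before Adam's action. Given this history, he bets with probability at most $\eta_k$. Each window has at most one critical round. Therefore
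$$\mathbb P^{\sigma,\tau_z,f}(\text{reach }\bot)\le\sum_k\eta_k=\varepsilon. \tag{1}$$

*Adam bets often enough for some $z$.* Let $D$ be the event that the play reaches $\bot$ or visits $w$ infinitely often. It is a $G_\delta$ set. Put $Y_z=\{f\mid\mathbb P^{\sigma,\tau_z,f}(D)=1\}$.

For a stem $p$ of depth $n$, let $p_z\in[p]$ be the policy that answers $z_{\lfloor j/2\rfloor}$ at all views of each step $j\ge n$. Draw $z$ uniformly at random, and run the game with $\sigma$, $\tau_z$ and $p_z$.

Consider a round $t$ in a window $I_k$ that begins after step $n$. The history up to and including $e_t$ depends on $z$ only through $z_0,\dots,z_{t-1}$. Condition on this history and these bits, and suppose the play is not in $\bot$. All earlier predictions of the window were correct, and $z_t\ne e_t$ has probability $1/2$. In that case Adam bets with probability $\eta_k$, and he succeeds because $y_t=z_t$. So the round ends in $w$ with conditional probability $\eta_k/2$.

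Since $\sum_k|I_k|\eta_k/2=\infty$, the probability of avoiding both $w$ and $\bot$ from any given round onwards is 0. By Fubini's theorem, $p_z\in Y_z$ for almost every $z$.

There are countably many stems, so we can fix one $z$ with $p_z\in Y_z$ for all $p$. Then $Y_z$ is dense, and it is co-meager by Lemma 6. A play in $\mathsf{Par}\cap D$ reaches $\bot$. By inequality (1), we get $\mathbb P^{\sigma,\tau_z,f}(\mathsf{Par})\le\varepsilon$ for all $f\in Y_z$.

**(3)** Fix $\tau$. Let $h$ be a history of length $2t$ that does not end in $\bot$. Let $b_e$ be the probability that $\tau$ bets if Eve announces $e$ after $h$. Define $\sigma$ to announce $e$ with probability
$$\frac{b_{1-e}}{b_0+b_1},$$
and to announce 0 if $b_0=b_1=0$. The event "Eve announces $e$ and Adam bets" then has the same conditional probability for $e=0$ and for $e=1$.

Let $f$ be any policy. Since $\ell\ge2$, the view of step $2t+1$ is determined by $h$, and hence so is $y_t$. The round ends in $\bot$ exactly when Eve announces $y_t$ and Adam bets. It ends in $w$ exactly when she announces $1-y_t$ and he bets. These two outcomes are thus equally likely given $h$.

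Summing over all $h$ gives
$$\mathbb E^{\sigma,\tau,f}[\text{number of visits to }w]=\mathbb P^{\sigma,\tau,f}(\text{reach }\bot)\le1 .$$
So $w$ is almost-surely visited finitely often. ∎

### 4.3 Undecidability

In this subsection $\ell=\infty$, so policies are words $x\in\Sigma^\omega$.

Let $\mathcal A$ have states $Q$, alphabet $\Gamma$, initial state $q_0$ and accepting set $F$. Let $M$ be a common denominator of its probabilities. We describe its transitions by a map $\Delta:Q\times\Gamma\times\mathbb Z_M\to Q$, whose last argument is drawn uniformly at each step. We write $P(u)$ for the acceptance probability of $u\in\Gamma^*$.

We first build a game $\mathcal G_{\mathcal A}$ with alphabet $\Sigma=(\Gamma\times\mathbb Z_M)\cup\{\#\}$. Adam owns a state $w$ and states $i_y$ for $y\in\Sigma$. Eve owns $Q$ and a sink $\bot$. The initial state is $i_\#$. The state $w$ has priority 1, and all others have priority 0.

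- In each of his states, Adam may *pass* or *start*. A pass on letter $y$ leads to $i_y$. A start leads to $q_0$ on every letter.
- In a state $q\in Q$, Eve chooses $e\in\mathbb Z_M$. The letter $(\gamma,z)$ leads to $\Delta(q,\gamma,e+z)$. The letter $\#$ leads to $w$ if $q\in F$, and to $\bot$ otherwise.

**Proposition 15.** *If $\mathcal A$ has value $v<1$, then Eve has a strategy that wins $\mathcal G_{\mathcal A}$ with probability 1 for all $\tau$ and $x$.*

*Proof.* Eve chooses her digits uniformly. Fix $\tau$ and $x$, and condition on any history followed by a start.

If $x$ has no later $\#$, the play remains in $Q$ forever. Otherwise the play simulates $\mathcal A$ on a word determined by $x$ and the starting time. It then enters $w$ with probability at most $v$, and $\bot$ with probability at least $1-v$.

The sink is entered at most once. So the expected number of visits to $w$ is at most $v/(1-v)$. ∎

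**Proposition 16.** *If $\mathcal A$ has value 1, then for every $\sigma$ in $\mathcal G_{\mathcal A}$ there is a $\tau$ with $\mathbb P^{\sigma,\tau,x}(\mathsf{Par})\le1/2$ for generic $x$.*

*Proof.* We define consecutive windows $k=1,2,\dots$ by induction, together with a predicted word $y^k$ for each.

Suppose window $k$ begins at step $n_k$, where $n_1=0$. Let $H_k$ be the number of histories of length $n_k$, and let $N_k=2^{k+2}$. Choose a word $u=\gamma_1\cdots\gamma_r$ with
$$1-P(u)\le \frac1{H_kN_k^2}.$$
The word $y^k$ consists of $N_k$ *blocks*, each of the form
$$\#\,(\gamma_1,z_1)\cdots(\gamma_r,z_r)\,\#$$
with its own digits $z_i$. The window has length $|y^k|$.

It remains to choose the digits. Let $h$ be a history of length $n_k$ that ends in a state of Adam, and let $j\le N_k$. Suppose that after $h$ the letters follow $y^k$, Eve follows $\sigma$, and Adam passes until he starts at the first step of block $j$. At the end of that block the play is in $w$ or in $\bot$. Let $\rho(h,j)$ be the probability of $\bot$.

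If the digits are drawn independently and uniformly, each $z_i$ is independent of the preceding history and of Eve's current digit $e$. So $e+z_i$ is uniform given the past, and the mean of $\rho(h,j)$ is $1-P(u)$. The mean of $\sum_{h,j}\rho(h,j)$ is therefore at most $1/N_k$. We fix the digits so that $\rho(h,j)\le1/N_k$ for all $h$ and $j$.

We now define $\tau$. At the first step of block $j$ of window $k$, Adam starts with probability $1/(N_k-j+1)$, provided that all earlier steps of the window were passes on letters agreeing with $y^k$. In every other case he passes.

Fix $x$. An *accident* occurs if Adam starts in a block and the play is not in $w$ at the end of that block. If there is no accident before window $k$, then this window begins in a state of Adam. Condition on such a history.

Let $j^*$ be the first block in which $x$ differs from $y^k$, with $j^*=\infty$ if there is none. Adam starts in each block $j\le\min(j^*,N_k)$ with probability $1/N_k$, and in no later block. The blocks before $j^*$ contribute at most $1/N_k$ in total to the probability of an accident. Block $j^*$ contributes at most $1/N_k$. So the probability that an accident ever occurs is at most $\sum_k2/N_k=1/2$.

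A generic $x$ agrees with $y^k$ on the whole of window $k$ for infinitely many $k$. In the absence of accidents, Adam starts in each such window and reaches $w$. So $\mathsf{Par}$ has probability at most $1/2$. ∎

*Proof of Theorem 12.* The game $\mathcal H_{\mathcal A}$ is the disjoint union of $\mathcal U$ and $\mathcal G_{\mathcal A}$, with a new initial state of priority 0 in which Eve chooses between them. Its alphabet is $\{0,1\}\times\Sigma$, and each part reads only its own coordinate. Deleting the first letter and keeping one coordinate is a continuous open surjection. By Lemma 2, the statements about generic inputs carry over from each part.

By entering $\mathcal U$, Eve wins the stochastic game. In the same way she can answer any $\tau$, by Theorem 11(3), so Adam does not win.

If the value of $\mathcal A$ is less than 1, she wins by Proposition 15. Suppose the value is 1. Any $\sigma$ enters one of the parts with positive probability. There Adam replies as in Theorem 11(2) or Proposition 16. Then $\mathsf{Par}$ has probability less than 1 for generic $x$, so Eve does not win. ∎

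### 4.4 Lag zero and Büchi objectives

We turn to the positive results. We shall often show that a function $\varphi\ge0$ vanishes on generic policies. For this it suffices that, for each $\varepsilon>0$, every stem has an extension $q$ with $\varphi\le\varepsilon$ on $[q]$. The next lemma provides such extensions. It is a form of Baire's observation that semicontinuous functions are generically continuous.

**Lemma 17.** *Fix $\sigma$, $\tau$, a nonempty set $K$ of policies, and $\varepsilon>0$. Let $R$ be a set of histories such that the number of prefixes of a play that lie in $R$ is bounded. Then there are $f\in K$ and arbitrarily large $m$ such that every $g\in K$ with the same stem of depth $m$ as $f$ satisfies*
$$\mathbb P^g(\text{the play has a prefix in $R$ of length at least } m)<\varepsilon .$$

*Proof.* Let $C$ count the prefixes in $R$, and let $C_m$ count those of length less than $m$. Put $u=\sup_{g\in K}\mathbb E^g[C]$, which is finite. Choose $f\in K$ with $\mathbb E^f[C]>u-\varepsilon$. Then $\mathbb E^f[C_m]>u-\varepsilon$ for all large $m$. For $g$ as in the statement we have $\mathbb E^g[C_m]=\mathbb E^f[C_m]$, and so $\mathbb E^g[C-C_m]<\varepsilon$. ∎

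A play is *fair* if, for each pair $(s,a)$ that occurs infinitely often, every transition $(s,a,s')$ with $s'\in\mathsf{BM}(s,a)$ occurs infinitely often.

**Lemma 18.** *At lag 0, for all $\sigma,\tau$ and generic $f$, the play is almost-surely fair.*

*Proof.* Fix a transition $(s,a,s')$ and a number $N$. Let $O$ be the event that this transition is taken at some step $\ge N$. Let $B$ be the event that $O$ fails although $(s,a)$ occurs infinitely often. There are countably many such events, so it suffices to show that $\mathbb P^f(B)=0$ for generic $f$.

Given $p$ and $\varepsilon$, apply Lemma 17 with $K=[p]$ and with $R$ the set of minimal histories that witness $O$. We obtain an extension $q$ of $p$, of depth $m\ge N$.

Let $g\in[q]$. Change $g$ into $g'\in[q]$ by making it choose a letter that leads to $s'$ at every view of a step $\ge m$ that ends with $sa$. The two policies give the same law up to the first such view. If $O$ has not been witnessed by then, it is witnessed immediately afterwards under $g'$. Hence $\mathbb P^g(B)<\varepsilon$. ∎

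*Proof of Theorem 13.* Suppose first that $\mathrm{val}(s_0)=1$, and let Eve play $\sigma^*$ against any $\tau$.

In a fair play, the pairs that occur infinitely often form a reachable $\sigma^*$-component. It is even by Lemma 4(1). So Lemma 18 settles the case $\ell=0$.

For a Büchi game, $\mathsf{Par}$ is $G_\delta$, so by Lemma 6 it suffices to show that $\mathsf{Win}(\sigma^*,\tau)$ is dense. Extend a stem of depth $n$ by independent uniform letters, one for each step, regardless of the view. From step $n$ on, the averaged process is the stochastic game. It starts there in a state of value 1, by Lemma 4(1). By Fubini's theorem, almost every such extension is in $\mathsf{Win}(\sigma^*,\tau)$.

For the second claim, suppose that $\mathsf{Win}(\sigma,\tau^*)$ is co-meager for some $\sigma$. We show that $\mathrm{val}(s_0)=1$.

Let $H$ be the set of histories consistent with $(\sigma,\tau^*)$. Each $h\in H$ has positive probability under all policies of some set $[p]$, and therefore under some policy of any given co-meager set. In the Büchi case, let $T$ be the set of states of priority 2. In the case $\ell=0$, let $T$ be the set of states of even $\tau^*$-components. In both cases every $h\in H$ has an extension in $H$ that ends in $T$. For $\ell=0$ this uses Lemma 18, which yields a fair winning play through $h$ with all its prefixes in $H$.

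Let $X$ be the set of last states of histories in $H$. For $s\in X$, let $A'(s)$ be the set of actions that have positive probability after some $h\in H$ ending in $s$. At Adam's states this is just the action of $\tau^*$.

Uniform choices in $A'(s)$ and uniform letters define a finite Markov chain on $X$, in which $T$ is reachable from every state. So $T$ is almost-surely visited infinitely often. In the Büchi case, this wins almost-surely against $\tau^*$. In the other case, Eve wins almost-surely by staying in the first even component that she meets. Hence $\mathrm{val}(s_0)=1$. ∎

### 4.5 Determinacy at lag one

In this subsection $\ell=1$, so views are histories. We characterise the sets of successors that the owner of a state can obtain in the long run. These sets then serve as the actions of a new stochastic game.

**Definition 19.** Fix a state $s$, a set $T\subseteq S$ and a letter $x$. Put $X_0=\Sigma$ and, for $i\ge0$,
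$$A_i=\{a\in A(s)\mid \delta(s,a,y)\in T\text{ for all }y\in X_i\},$$
$$X_{i+1}=\{y\in\Sigma\mid\delta(s,a,y)=\delta(s,a,x)\text{ for all }a\in A_i\}.$$
The sets $A_i$ increase to a limit $A(s,T,x)$. The sets $X_i$ contain $x$ and decrease to a limit $X(s,T,x)$. We call $T$ *sustainable* at $s$ if it is nonempty and
$$T=\{\delta(s,a,x)\mid x\in\Sigma,\ a\in A(s,T,x)\}.$$

Intuitively, the player expects the letter $x$ and wants to stay in $T$. The actions of $A_i$ are safe against the letters of $X_i$, and playing them exposes any letter outside $X_{i+1}$.

The inclusion $\supseteq$ in the last equation always holds. Every set $\mathsf{BM}(s,a)$ is sustainable, since $a\in A_0$ for that set.

For a state $s$ that a play visits infinitely often, let $T^\infty(s)$ be the set of states that immediately follow $s$ infinitely often.

**Lemma 20.** *For all $\sigma,\tau$ and generic $f$, almost-surely $T^\infty(s)$ is sustainable at every state $s$ that is visited infinitely often.*

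*Proof.* Fix $s,T,x$ and a number $N$. Let $O$ be the event that, at some step $\ge N$, the play moves from $s$ to a state outside $T$. Call step $n$ *$f$-rash* if $s_n=s$, the policy $f$ answers $x$ at the current view, and $a_n\notin A(s,T,x)$. Let $B_f$ be the event that $O$ fails and infinitely many steps are $f$-rash. We claim that $\mathbb P^f(B_f)=0$ for generic $f$.

Given $p$ and $\varepsilon$, apply Lemma 17 with $K=[p]$ and with $R$ the set of minimal histories that witness $O$. We obtain an extension $q$ of depth $m\ge N$.

Let $g\in[q]$, and let $\nu$ be the first $g$-rash step $\ge m$. For $y\in X(s,T,x)$, define $g_y\in[q]$ from $g$ by replacing the answer $x$ with $y$ at all views of steps $\ge m$ that end in $s$. The letters $x$ and $y$ have the same effect on the actions of $A(s,T,x)$. So $g$ and $g_y$ give the same law up to and including $a_\nu$.

Let $E_y$ be the event that $\nu$ is finite, that $s_0a_0\cdots s_\nu$ does not witness $O$, and that $\delta(s,a_\nu,y)\notin T$. Under $g_y$, this event produces a prefix in $R$ of length $\nu+1$. Hence
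$$\mathbb P^g(E_y)=\mathbb P^{g_y}(E_y)<\varepsilon .$$
Every action outside $A(s,T,x)$ leaves $T$ on some letter of $X(s,T,x)$. So the events $E_y$ cover $B_g$, and $\mathbb P^g(B_g)\le|\Sigma|\varepsilon$. This proves the claim.

For generic $f$, almost-surely none of these countably many events occurs. Consider such a play, and put $T=T^\infty(s)$. Then $O$ fails for large $N$. Each $t\in T$ equals $\delta(s,a,x)$ for a pair $(a,x)$ used infinitely often at $s$, and this forces $a\in A(s,T,x)$. So $T$ is sustainable. ∎

Conversely, suppose that one player selects a sustainable set $T_s$ at each of his or her states. A *slip* is a move from such a state $s$ to a state outside $T_s$.

**Lemma 21.** *This player has a strategy such that, against every strategy of the opponent:*

1. *for every $f$, the expected number of slips is at most $1/2$;*
2. *for generic $f$, almost-surely $T_s\subseteq T^\infty(s)$ at every state $s$ of the player that is visited infinitely often.*

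*Proof.* The visits to each state $s$ of the player are grouped into consecutive *phases* $k=1,2,\dots$. Each phase is assigned in advance a pair $(b,x)$ with $b\in A(s,T_s,x)$, so that every such pair is assigned infinitely often.

Consider phase $k$, with its pair $(b,x)$. Let $A_i,X_i$ be the sets of Definition 19 for $(s,T_s,x)$. Let $r(a)$ be the least $i$ with $a\in A_i$, and put $\eta_k=2^{-k-1}/(|S||A|)$. At each visit of the phase, the player chooses $a\in A(s,T_s,x)$ with probability proportional to $\eta_k^{r(a)}$.

A *surprise* occurs if the next state differs from $\delta(s,a,x)$. The phase ends at the first surprise, or else after $N_k$ visits. We take $N_k$ so large that $N_k$ independent draws all miss $b$ with probability at most $2^{-k}$. The current phase is a function of the history.

**(1)** Every slip is a surprise. Let $h$ be a visit of phase $k$ at $s$, and let $y=f(h)$. If $y\in X(s,T_s,x)$, there is no surprise.

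Otherwise $y\in X_i\setminus X_{i+1}$ for some $i$. Then some action with $r(a)\le i$ causes a surprise, while only actions with $r(a)>i$ can cause a slip. Therefore
$$\mathbb P^f(\text{slip}\mid h)\le|A|\,\eta_k\,\mathbb P^f(\text{surprise}\mid h).$$
A phase contains at most one surprise, so its expected number of slips is at most $|A|\eta_k$. The sum over $s$ and $k$ is at most $1/2$.

**(2)** Fix $s$, a state $t\in T_s$ and a number $N$. Write $t=\delta(s,b,x)$ with $b\in A(s,T_s,x)$. Let $B$ be the event that $s$ is visited infinitely often but is not followed by $t$ at any step $\ge N$.

Take $\varepsilon>0$ and a stem $p$, which we may assume has depth $n\ge N$. Choose a phase $k>n$ at $s$ that has the pair $(b,x)$ and satisfies $2^{-k}<\varepsilon$. Let $R$ be the set of histories that are visits of this phase. They have length at least $n$, and each play has at most $N_k$ of them. Let $K$ be the set of policies in $[p]$ that answer $x$ throughout $R$. Lemma 17 gives a stem $q$, of depth $m\ge n$, of a policy in $K$.

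Let $g\in[q]$, and change it to answer $x$ throughout $R$. The result $g'$ lies in $K\cap[q]$. The two policies give the same law up to the first prefix in $R$ of length at least $m$. So under $g$, too, such a prefix has probability less than $\varepsilon$.

If there is no such prefix, all visits of the phase receive the letter $x$. On the event $B$, the phase then lasts $N_k$ visits and $b$ is never drawn in it. Hence $\mathbb P^g(B)<\varepsilon+2^{-k}<2\varepsilon$. ∎

*Proof of Theorem 14.* For $Z\subseteq S$, call an action *safe* if all its successors are in $Z$. The set $Z$ is a *trap* if, at the states of $Z$, all of Adam's actions are safe and Eve always has a safe action. Let $\mathcal G_Z$ be the restriction of the game to $Z$ and to safe actions. By Lemma 2, discarding views that cannot occur does not affect co-meagerness. We may therefore apply Lemmas 20 and 21 inside $\mathcal G_Z$.

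Let $\mathcal G_Z^+$ be the stochastic game on $Z$ in which the owner of $s$ picks a set $T$ that is sustainable at $s$ in $\mathcal G_Z$, and the next state is uniform in $T$. Let $\sigma^+,\tau^+$ be its strategies from Theorem 3. Call a trap *good* if all states of $\mathcal G_Z^+$ have value 1. Goodness is decidable, so the theorem follows from two claims.

*Claim 1: Eve wins from every state of a good trap $Z$.*

She applies Lemma 21 in $\mathcal G_Z$ to the sets $T_s=\sigma^+(s)$. Fix $\tau$ and a generic $f$. The play stays in $Z$, and almost-surely it has finitely many slips. So $T^\infty(s)=\sigma^+(s)$ at those states of Eve that are visited infinitely often. At those of Adam, $T^\infty(s)$ is sustainable by Lemma 20. The pairs $(s,T^\infty(s))$ thus form a $\sigma^+$-component, which is even by Lemma 4(1).

*Claim 2: the set $Z$ of states from which Adam does not win is a good trap.*

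For each $s\notin Z$, fix a strategy $\tau_s$ with which Adam wins from $s$. Consider only strategies $\tau$ that switch to $\tau_s$ when the play first enters a state $s\notin Z$. They have the following property.

> $(*)$ If some history consistent with $(\sigma,\tau)$ leaves $Z$, then $\mathsf{Win}(\sigma,\tau)$ is not co-meager.

To see this, let $h$ be a minimal such history, and let $s$ be its last state. Let $p$ be a stem, of depth equal to the length of $h$, under which $h$ has positive probability. Restriction to the views that extend $h$ is a coordinate projection from $[p]$ onto the policies of the game started in $s$. It maps $\mathsf{Win}(\sigma,\tau)\cap[p]$ into $\mathsf{Win}(\sigma_h,\tau_s)$, where $\sigma_h$ is the continuation of $\sigma$ after $h$. The latter set is not co-meager, so Lemma 2 gives $(*)$.

By $(*)$, Adam wins from any state of his that has an unsafe action, and from any state of Eve that has no safe action. Hence $Z$ is a trap.

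Suppose that it is not good. By Lemma 4(2), there is a state $s^*\in Z$ from which no even $\tau^+$-component of $\mathcal G_Z^+$ is reachable. From $s^*$, let Adam follow the strategy of Lemma 21 for the sets $\tau^+(s)$ as long as the history belongs to $\mathcal G_Z$. He switches as above if the play leaves $Z$, and plays arbitrarily in the remaining cases. Call this strategy $\tau$, and let $\sigma$ be arbitrary.

If a consistent history leaves $Z$, then $(*)$ applies. Otherwise Eve uses only safe actions, and the game takes place in $\mathcal G_Z$. With probability at least $1/2$ there is no slip, and the play then follows a path of $\mathcal G_Z^+$ under $\tau^+$. For generic $f$, by Lemmas 20 and 21, the pairs $(s,T^\infty(s))$ of almost every such play form a $\tau^+$-component. It is reachable from $s^*$, so it is odd. Thus $\mathbb P^f(\mathsf{Par})\le1/2$ for generic $f$.

In both cases $\mathsf{Win}(\sigma,\tau)$ is not co-meager. So Adam wins from $s^*$, which contradicts $s^*\in Z$. ∎

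## 5 Conclusions

Under randomised strategies, Banach and Mazur can stand in for chance in all finite parity games exactly when they see the current action. Hiding one action breaks the transfer theorem. Hiding two breaks determinacy. Hiding all of them makes it undecidable whether Eve wins. The boundary in terms of priorities is also exact, since a set of priorities either defines a Büchi condition or can express a co-Büchi condition.

None of this contradicts [OTV18], whose pure-strategy theorems hold at every lag by Proposition 8. Our results concern the game of Definition 7, in which Banach and Mazur build a whole policy. We have not examined a randomised version of the turn-based presentation of [OTV18], where they pass the lead during the play.

The main question left open is decidability at a finite lag $\ell\ge2$. Our reduction hides runs of an automaton of unbounded length from Nature, so it does not apply there. The method used at lag 1 does not extend as it stands, because it would also prove determinacy.
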